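# Minimal Actuation for Local Synchronization of Sampled-Data Agents on Compact Semisimple Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge2$ identical driftless sampled-data agents on a compact connected semisimple Lie group of rank $r$. We determine how many inputs each agent needs for the synchronized state to be made locally asymptotically stable by continuous, time-invariant, memoryless feedback of relative states. The designer chooses the input directions, which are common to all agents, and the control laws, which need not be. The minimum is $r-\lfloor (r-2)/N\rfloor$ if the communication graph is strongly connected, and $\max\{2,r\}$ for every other connected graph. Thus two inputs, which suffice for controllability, suffice for synchronization only if $r\le2$. The minimum is attained with exponential convergence. If the laws must be both smooth and exponentially convergent, then the minimum is $\max\{2,r\}$ for every connected graph.

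## 1 Introduction

A left-invariant system on a matrix Lie group can be integrated exactly between samples, so its sampled-data controllers can be designed without approximating the plant. McCarthy and Nielsen [1] used this to synchronize networks of driftless agents locally, with a smooth memoryless law that needs only relative states. They later obtained global results on exponential Lie groups [2]. The law of [1] requires full actuation, that is, one input for each dimension of the group. Its authors propose weakening this to the assumption that the input directions generate the Lie algebra.

The difference between the two assumptions can be large. The propagator of $q$ qubits evolves on $\mathsf{SU}(2^q)$, which has dimension $4^q-1$, yet two suitable elements generate any semisimple Lie algebra [3].

Coordination of underactuated agents on Lie groups was studied by Sarlette, Bonnabel and Sepulchre [4], whose controllers exchange auxiliary variables. For tracking on adjoint orbits of $\mathsf{SU}(n)$, Altafini [5] analyzed the linearization through root spaces and observed that it misses Cartan directions. The obstructions of Brockett [6] and Coron [7] to continuous stabilization rest on the index of a stable equilibrium [8]; see [9, 10] for recent work on them. They forbid stabilizing a driftless underactuated agent at a point. They do not by themselves forbid synchronization, because synchronized agents may keep moving. To our knowledge, the number of inputs that synchronization requires has not been determined.

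We determine this number for continuous, time-invariant, memoryless laws on compact connected semisimple groups of rank $r$. With $m$ inputs per agent and a strongly connected graph, local synchronization is possible, for suitable input directions, exactly when
$$Nm\ge (N-1)r+2 .$$
A dimension count in the style of [6] gives $Nm\ge(N-1)r$. The remaining two units come from a degree argument, in which the ends of a real algebraic curve cancel in pairs. The matching construction can use fewer inputs than any stabilizable linearization permits. It reaches the missing directions at second order, in the spirit of the power series method [11], and uses non-Lipschitz homogeneous feedback, as in [12, 13]. As a benchmark, we also characterize smooth exponential synchronization on arbitrary connected matrix Lie groups, using standard linear tools [14].

### 1.1 Notation and Terminology

Let $\mathbb N_N:=\{1,\dots,N\}$ and $\jmath:=\sqrt{-1}$. Lie algebras are real vector spaces, and $\operatorname{Log}$ is the inverse of $\exp$ near the identity. Elements of a Lie algebra are *conjugate* if they lie on one adjoint orbit. We also write $I$ for the identity of a product of groups.

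The communication graph $\mathcal G$ is a directed graph on $\mathbb N_N$, $N\ge2$. It has an edge $(i,j)$, and we write $j\in\mathcal N_i$, if agent $i$ measures its state relative to agent $j$. The graph is *connected* if some vertex is reachable from every vertex, and *strongly connected* if every vertex is. Its unweighted Laplacian is $L$. For a connected graph, $0$ is a simple eigenvalue of $L$ and the other eigenvalues have positive real part.

## 2 Underactuated Sampled-Data Synchronization Problem

Let $\mathsf G$ be a connected matrix Lie group of dimension $n$ with Lie algebra $\mathfrak g$. The agents are
$$\dot X_i=X_i\Omega_i,\qquad \Omega_i\in\mathfrak b,\qquad i\in\mathbb N_N,$$
where the *input space* $\mathfrak b\subseteq\mathfrak g$ is a subspace of dimension $m$. The setting of [1] is $\mathfrak b=\mathfrak g$. The errors are $E_{ij}:=X_i^{-1}X_j$.

**Assumption 1.** The agents sample simultaneously with period $T>0$. Until the next sample, agent $i$ holds the input
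$$\Omega_i=\tfrac1T f_i\big((E_{ij})_{j\in\mathcal N_i}\big),$$
where the *law* $f_i$ is a continuous $\mathfrak b$-valued map defined near the identity. It may depend on $i$ and on $\mathcal G$. ◀

Rescaling time, we take $T=1$. Put $E_i:=E_{1i}$ and $E:=(E_2,\dots,E_N)$, and regard each $f_i$ as a function of $E$. Then
$$E_i(k+s)=\exp(-sf_1)\,E_i(k)\exp(sf_i),\qquad 0\le s\le1,\tag{1}$$
where the laws are evaluated at $E(k)$. We write $E^+$ for the value at $s=1$.

### 2.1 The Synchronization Problem

The laws *synchronize* the network if $E=I$ is Lyapunov stable and locally attractive for (1). They do so *exponentially* if, in addition, there are $C,\eta>0$ such that $\|E(t)-I\|\le C\mathrm e^{-\eta t}$ for all $E(0)$ near $I$.

**Problem.** Given $\mathsf G$ and $\mathcal G$, find the least $m$ for which some input space of dimension $m$ admits synchronizing laws.

Stability forces $E(t)\equiv I$ when $E(0)=I$. By (1), this means
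$$f_1(I)=\dots=f_N(I)=:\xi\in\mathfrak b .$$
Conversely, if these values agree, then (1) bounds the error between samples by a multiple of $\|E(k)-I\|+\max_i\|f_i-\xi\|$. It therefore suffices to study the map $E\mapsto E^+$.

The following is our main result. Its proof is completed in Section 6.

**Theorem 1.** *Let $\mathsf G$ be compact, connected and semisimple of rank $r$, and let $\mathcal G$ be connected. Under Assumption 1, the least dimension of an input space that admits synchronizing laws is*
$$m^\star=\begin{cases} r-\left\lfloor \dfrac{r-2}{N}\right\rfloor, & \text{if }\mathcal G\text{ is strongly connected},\\[2mm] \max\{2,r\}, & \text{otherwise}.\end{cases}$$
*With $m^\star$ inputs, synchronization can be made exponential.*

The first expression is the least integer $m$ with $Nm\ge(N-1)r+2$. It is smaller than $r$ exactly when $r\ge N+2$. In that range the optimal laws cannot be both smooth and exponentially convergent, by the next result.

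**Theorem 2.** *Let $\mathsf G$ be any connected matrix Lie group and let $\mathcal G$ be connected. An input space $\mathfrak b$ admits exponentially synchronizing laws that are differentiable at the identity if and only if the pair $(-\operatorname{ad}_\xi,\mathfrak b)$ is stabilizable for some $\xi\in\mathfrak b$. The laws can then be taken analytic. If $\mathsf G$ is compact and semisimple of rank $r$, then the least dimension of such a space is $\max\{2,r\}$.*

## 3 Preliminaries

### 3.1 Tori and Roots

In this subsection and in Sections 4 and 5, $\mathsf G$ is compact, connected and semisimple. We use the following standard facts [15].

Fix an invariant inner product on $\mathfrak g$ and a maximal torus $\mathsf H$, whose Lie algebra $\mathfrak h$ has dimension $r$. The space $\mathfrak m:=\mathfrak h^\perp$ is an orthogonal sum of planes, one for each positive root $\alpha$. Each plane is isometric to $\mathbb C$ through a coordinate $u_\alpha$ satisfying
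$$[h,u]_\alpha=\jmath\,\alpha(h)u_\alpha,\qquad h\in\mathfrak h .$$
The vectors $h_\alpha\in\mathfrak h$ defined by $\langle h_\alpha,\cdot\rangle=\alpha$ span $\mathfrak h$, and $n-r\ge2$.

Every maximal abelian subalgebra is conjugate to $\mathfrak h$. The centralizer $\mathsf Z(\beta)$ of any $\beta\in\mathfrak g$ is connected and contains a maximal torus. If it equals that torus, then $\beta$ is *regular*. An element of $\mathfrak h$ is regular exactly when no root vanishes on it. Conjugate elements of $\mathfrak h$ are conjugate under the normalizer $\mathsf N$ of $\mathsf H$, and $\mathsf N/\mathsf H$ is finite. Invariant polynomials separate adjoint orbits.

The next lemma is a version of Rellich's theorem on analytic diagonalization.

**Lemma 1.** *Let $a_1(\tau),\dots,a_N(\tau)$ be analytic curves in $\mathfrak g$ that are regular and mutually conjugate for each small $\tau\neq0$. Near $\tau=0$ there are analytic curves $g_i(\tau)\in\mathsf G$ and $h(\tau)\in\mathfrak h$ with $a_i=\operatorname{Ad}_{g_i}h$ for all $i$.*

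*Proof.* By the Smith normal form over convergent power series, $\ker\operatorname{ad}_{a_i(\tau)}$ extends analytically to $\tau=0$ in the Grassmannian of $r$-planes. The limit is abelian, hence conjugate to $\mathfrak h$. The conjugates of $\mathfrak h$ form the compact analytic submanifold $\mathsf G/\mathsf N$, so the curve lifts to an analytic $g_i(\tau)$, and $h_i:=\operatorname{Ad}_{g_i}^{-1}a_i\in\mathfrak h$. Some fixed element of $\mathsf N$ carries $h_1(\tau)$ to $h_i(\tau)$ along a sequence $\tau\to0$. By analyticity it does so for all small $\tau$. Absorb it into $g_i$. ∎

### 3.2 Degree

Consider a continuous map from a manifold to a vector space of the same dimension, with compact zero set. Its *degree* modulo 2 is the parity of the number of zeros of a smooth transverse approximation. The degree is additive over disjoint open sets, and is invariant under homotopies with compact total zero set. Multiplying the map by a continuous invertible matrix function does not change it. A map with odd degree at an isolated zero covers a neighbourhood of $0$.

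We use two published results.

**Theorem 3** ([8]). *If $0$ is a locally asymptotically stable fixed point of a continuous map $\varphi$ on an open subset of a Euclidean space, then $x-\varphi(x)$ has degree one at $0$.*

**Theorem 4** ([16, Lemma 3.3]). *Near a non-isolated point, a real algebraic set of dimension one is a finite union of branches that meet only at that point. Each branch is the homeomorphic image of an open interval under an analytic map that sends $0$ to the point.*

### 3.3 The Linearized Errors

Let $e_i:=\operatorname{Log}E_i$ and $u_i:=f_i-\xi$. On any matrix Lie group, (1) gives
$$e_i^+=Ae_i+\Psi(u_i-u_1)+O(\|e\|^2+\|u\|^2),\tag{2}$$
where
$$A:=\exp(-\operatorname{ad}_\xi),\qquad \Psi:=\int_0^1\exp(-s\operatorname{ad}_\xi)\,ds .$$
Also,
$$\operatorname{Log}E_{ij}=e_j-e_i+O(\|e\|^2).\tag{3}$$
Suppose that $u_i=K\sum_{j\in\mathcal N_i}(e_j-e_i)$ with $K$ linear, and that $\mathcal G$ is connected. Triangularizing the map induced by $L$ on $\mathbb C^N/\mathbb C\mathbf 1$ shows that the linear part of (2) has the eigenvalues of the matrices
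$$A-\lambda\Psi K,\qquad\lambda\in\sigma(L)\setminus\{0\}.\tag{4}$$

## 4 Equilibria and the Lower Bound

**Proposition 1.** *No laws synchronize the network if $m\le1$.*

*Proof.* If $m=0$, then nothing moves. If $\mathfrak b=\mathbb Rb$ with $b\neq0$, then each $\operatorname{Ad}_{X_i(t)}b$ is constant, and hence so is $\|\operatorname{Ad}_{E_2(t)}b-b\|$. Synchronization forces $\operatorname{Ad}_{E_2(0)}b=b$ for all $E_2(0)$ near $I$. Then $b$ is central, which is impossible. ∎

Define $\omega_i:=\operatorname{Ad}_{E_i}f_i$, with $E_1=I$, and
$$F:=(\omega_i-\omega_1)_{i=2}^N,\qquad D:=\big(\operatorname{Log}(E_i^+E_i^{-1})\big)_{i=2}^N .$$
By (1),
$$E_i^+E_i^{-1}=\exp(-\omega_1)\exp(\omega_i).$$
The zeros of $F$ are the formations that move rigidly; compare [4, Proposition 1].

Near the origin, $\operatorname{Log}(\exp(a)\exp(-b))=M(a,b)(a-b)$, where $M$ is a continuous invertible matrix function. So, by Theorem 3, synchronizing laws make $I$ an isolated zero of $D$ of odd degree.

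**Proposition 2.** *If $\mathcal G$ is not strongly connected and synchronizing laws exist, then $m\ge r$.*

*Proof.* Some nonempty proper set $\mathcal S$ of vertices has no outgoing edge. Relabel so that $1\in\mathcal S$. On the set where $E_i=I$ for all $i\in\mathcal S$, the agents in $\mathcal S$ apply $\xi$, so this set is invariant.

Apply Theorem 3 to the restricted map. It follows that, for $i\notin\mathcal S$, the values of $\exp(-\xi)\exp(\omega_i)$ cover a neighbourhood of $I$. Hence the image of the map
$$\mathsf G\times\mathfrak b\to\mathsf G,\qquad (g,\beta)\mapsto\exp(\operatorname{Ad}_g\beta)$$
has interior. This map has rank at most $n-r+m$ everywhere, so Sard's theorem gives $m\ge r$. ∎

Sampling can create equilibria that are not zeros of $F$, because $\exp$ may be singular at $\xi$. This does not affect the parity of the degree.

**Lemma 2.** *If the laws synchronize the network, then $I$ is an isolated zero of $F$ of odd degree.*

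*Proof.* See Appendix. ∎

The next result is the core of the lower bound. It makes no use of the graph.

**Proposition 3.** *Let $m\ge2$ and $Nm\le(N-1)r+1$. Let $U\subset\mathsf G^{N-1}$ be a closed coordinate ball about $I$, and let $f:U\to\mathfrak b^N$ be continuous. If $I$ is the only zero of $F$ in $U$, then its degree is even.*

*Proof.* **Step 1: generic offsets.** For $d\in\mathfrak g^N$, define a map on $\mathfrak b^N\times\mathsf G^{N-1}$ by
$$\Phi_d(\gamma,E):=\big(\operatorname{Ad}_{E_i}(\gamma_i+d_i)-\gamma_1-d_1\big)_{i=2}^N .$$
Let $\mathcal M$ be its zero set, and let $\Gamma$ be the projection of $\mathcal M$ to $\mathfrak b^N$. Then $\gamma\in\Gamma$ exactly when the elements $\gamma_i+d_i$ are mutually conjugate, so $\Gamma$ is a real algebraic set. We choose $d$ so that:

- (a) $0$ is a regular value of $\Phi_d$;
- (b) $\gamma_i+d_i$ is regular whenever $\gamma\in\Gamma$;
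- (c) $E\ne I$ on $\mathcal M$.

Almost every $d$ has these properties. For (a), use parametric transversality. For (c), it suffices that $d_2-d_1\notin\mathfrak b$, and $m\le r<n$.

For (b), let $\mathsf Z_\alpha$ be the centralizer of $\ker\alpha$. It has dimension at least $r+2$. The tuples of mutually conjugate non-regular elements are covered by the images of the manifolds $\ker\alpha\times(\mathsf G/\mathsf Z_\alpha)^N$. So the offsets that violate (b) lie in finitely many smooth images of dimension at most
$$r-1+N(n-r-2)+Nm\le Nn-2N .$$

By (a), $\mathcal M$ is a manifold of dimension $Nm$, or is empty. By (b), its fibres over $\Gamma$ are tori of dimension $(N-1)r$. These sets are semialgebraic, so $\dim\Gamma\le1$, and $\Gamma$ is finite unless $Nm=(N-1)r+1$.

**Step 2: counting on $\mathcal M$.** For small $\epsilon>0$, the map $E\mapsto\Phi_{\epsilon d}(f(E),E)$ has the same degree on $U$ as $F$. Its degree is the intersection number of the graph of $f$ with the manifold
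$$\Phi_{\epsilon d}^{-1}(0)=\{(\epsilon\gamma,E):(\gamma,E)\in\mathcal M\}.$$
Counting the same intersections on that manifold gives
$$\deg F\equiv\deg\big[(\gamma,E)\mapsto f(E)-\epsilon\gamma\big]\pmod 2,\tag{5}$$
where the map on the right is defined on $\mathcal M\cap\{E\in\operatorname{int}U\}$.

Since $f(E)=0$ implies $F(E)=0$, the map $f$ does not vanish on $U\setminus\{I\}$. By (c) and compactness, the map in (5) therefore has no zeros over a given compact subset of $\Gamma$ once $\epsilon$ is small. This proves the proposition if $\Gamma$ is bounded. From now on, $\Gamma$ is an unbounded curve and $Nm=(N-1)r+1$.

**Step 3: the degree of a path.** For $g\in\mathsf G^N$ and $y=(y_2,\dots,y_N)\in\mathsf H^{N-1}$, let
$$E(g,y):=(g_1y_ig_i^{-1})_{i=2}^N .$$
For a point $(\Omega,g)\in\mathfrak b^N\times\mathsf G^N$, consider the solutions $y$ of
$$E(g,y)\in U,\qquad f(E(g,y))=\Omega .$$
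Call the point *admissible* if no solution has $E(g,y)\in\partial U$, and *free* if there is no solution. Both are open conditions. Fix $R>\max_U\|f\|$, so that every point with $\|\Omega\|\ge R$ is free.

Let $(\Omega(s),g(s))$, $0\le s\le1$, be a path of admissible points with free endpoints. Its *degree* is the degree modulo 2 of
$$(s,y)\mapsto f(E(g(s),y))-\Omega(s)$$
on the open set where $0<s<1$ and $E(g(s),y)\in\operatorname{int}U$. The domain has dimension $1+(N-1)r=Nm$, and the zero set is compact. This degree is additive under concatenation at free points. It is invariant under homotopies through such paths, and hence under uniformly small perturbations.

Call $(\Omega,g)$ *exact* if $\Omega_i=\operatorname{Ad}_{g_i}h$ for all $i$, with a common $h\in\mathfrak h$. Call $g$ *aligned* if $g_i\mathsf H=g_1\mathsf H$ for all $i$. At an exact point, every solution satisfies $F(E(g,y))=0$, so $E(g,y)=I$ and $g$ is aligned. Thus exact points are admissible, and they are free when $g$ is not aligned.

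All points of $\{0\}\times\mathsf G^N$ are exact. The aligned tuples form a closed submanifold of codimension $(N-1)(n-r)\ge2$. Hence a path in $\{0\}\times\mathsf G^N$ with non-aligned endpoints can be deformed to avoid them, and has degree zero.

Let $(\Omega,g)$ be exact with $\|\Omega\|=R$. A *hook* to this point is a path in $\{0\}\times\mathsf G^N$ from a non-aligned point to $(0,g)$, followed by the segment $(s\Omega,g)$, $0\le s\le1$. Two hooks to the same point differ, up to homotopy, by a path of the kind just considered. They therefore have the same degree, which we denote by $\chi(\Omega,g)$. The function $\chi$ is locally constant, and it vanishes when $g$ is not aligned.

**Step 4: $\chi$ is constant on aligned points.** Let $\mathcal W$ be the compact set of exact points with $\|\Omega\|=R$ and $g$ aligned. At such a point, $\Omega=(\beta,\dots,\beta)$, where $\beta\in\operatorname{Ad}_{g_1}\mathfrak h$ lies on the sphere $\mathbb S\subset\mathfrak b$ of radius $R/\sqrt N$. Every $\beta\in\mathbb S$ occurs.

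Suppose that $g$ and $g'$ occur with the same $\beta$. The maximal tori of $\mathsf Z(\beta)$ are conjugate in $\mathsf Z(\beta)$, so
$$g_i'=z\,g_i\,w\,y_i\quad\text{for some } z\in\mathsf Z(\beta),\ w\in\mathsf N,\ y_i\in\mathsf H .$$
Multiplying every $g_i$ on the right by $w$, along a whole hook, only reparametrizes $\mathsf H^{N-1}$. This leaves $\chi$ unchanged. The factors $z$ and $y_i$ can be moved to the identity without leaving $\mathcal W$, because $\mathsf Z(\beta)$ and $\mathsf H$ are connected.

Thus $\chi|_{\mathcal W}$ depends only on $\beta$. Its two level sets project to disjoint compact sets that cover $\mathbb S$. Since $m\ge2$, the sphere is connected, and so $\chi|_{\mathcal W}$ is constant. Consequently, **$\chi(\Omega,g)$ depends only on whether $g$ is aligned.**

**Step 5: the ends cancel in pairs.** The projective Zariski closure of $\Gamma$ has finitely many points at infinity. Apply Theorem 4 at each of them. Outside a compact set, $\Gamma$ is then a finite disjoint union of sets parametrized injectively by
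$$\gamma(\tau)=\tau^{-l}\bar\gamma(\tau),\qquad0<|\tau|<\tau_0,$$
where $l\ge1$, the curve $\bar\gamma$ is analytic at $0$, and $\bar\gamma(0)\ne0$. Each such set consists of two *ends*, $\tau>0$ and $\tau<0$. We take $\tau_0$ so small that $\|\gamma(\tau)\|$ is strictly monotone on each end.

By (b), Lemma 1 applies to $a_i(\tau):=\bar\gamma_i(\tau)+\tau^ld_i$. After shrinking $\tau_0$, it gives a curve $g(\tau)$ that is continuous on $[-\tau_0,\tau_0]$. The fibre of $\mathcal M$ over $\gamma(\tau)$ is parametrized by $E(g(\tau),y)$. By (c), $g(\pm\tau_0)$ is not aligned. Moreover, $(\bar\gamma(0),g(0))$ is exact.

On one end, consider the path $(\epsilon\gamma(\tau),g(\tau))$ from $\tau=\pm\tau_0$ to the point where $\epsilon\|\gamma(\tau)\|=R$. Beyond that point, the map in (5) has no zeros. Parametrize the path by the monotone quantity $\epsilon\|\gamma(\tau)\|-|\tau|$, rescaled to $[0,1]$. As $\epsilon\to0$, the smaller of $\epsilon\|\gamma(\tau)\|$ and $|\tau|$ tends to zero uniformly. So the path converges uniformly to a hook to one of the points
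$$\big(\pm R\,\bar\gamma(0)/\|\bar\gamma(0)\|,\ g(0)\big).$$
For small $\epsilon$, the contribution of this end to (5) is therefore the value of $\chi$ at that point.

The two ends share the same $g(0)$. By Step 4, their contributions are equal, and so the total is even. ∎

**Corollary 1.** *For every graph, the existence of synchronizing laws implies $Nm\ge(N-1)r+2$.*

*Proof.* Combine Proposition 1, Lemma 2 and Proposition 3. ∎

## 5 Synchronization with Fewer Inputs than the Rank

In this section, $\mathcal G$ is strongly connected and
$$c:=\lfloor(r-2)/N\rfloor\ge1,\qquad m:=r-c .$$
Linear feedback will control all errors except those in a subspace of $\mathfrak h$. We steer the remaining errors through the second-order change in the conjugacy class of each agent's velocity.

### 5.1 Second-Order Motion

Choose $\xi\in\mathfrak h$ such that the numbers $\alpha(\xi)$, taken over the positive roots, are positive and distinct. Scale it so that
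$$\tfrac12\alpha(\xi)+|\arg\lambda|<\tfrac\pi2\quad\text{for all }\alpha>0\text{ and }\lambda\in\sigma(L)\setminus\{0\}.\tag{6}$$
Let $J$ be the inverse of $\operatorname{ad}_\xi$ on $\mathfrak m$, and define
$$q(u):=\sum_{\alpha>0}\frac{|u_\alpha|^2}{2\alpha(\xi)}\,h_\alpha .$$
Let $Q(e_i,u_i,u_1)$ denote the quadratic term of the Taylor expansion (2). Subscripts denote components in a direct sum.

**Lemma 3.** *If $u'-u\in\mathfrak m$, then the $\mathfrak h$-component of $Q(J(u'-u),u',u)$ is $q(u')-q(u)$.*

*Proof.* For small $u$, the inverse function theorem gives $\xi+u=\operatorname{Ad}_{\exp(-v(u))}h(u)$, with $v(u)\in\mathfrak m$ and $h(u)\in\mathfrak h$. Expand
$$h=\xi+u+[v,\xi]+[v,u]+\tfrac12[v,[v,\xi]]+O(\|u\|^3).$$
The $\mathfrak m$-component gives $v=Ju_{\mathfrak m}+O(\|u\|^2)$. The $\mathfrak h$-component then gives
$$h(u)=\xi+u_{\mathfrak h}+\tfrac12[Ju_{\mathfrak m},u_{\mathfrak m}]_{\mathfrak h}+O(\|u\|^3).$$
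Pairing with elements of $\mathfrak h$ shows that the quadratic term is $q(u)$.

Now let agents $1$ and $i$ apply $\xi+tu$ and $\xi+tu'$, and take $E_i=\exp(-v(tu))\exp(v(tu'))$. Then $e_i=tJ(u'-u)+O(t^2)$ and
$$E_i^+=\exp(-v(tu))\exp\big(h(tu')-h(tu)\big)\exp(v(tu')).$$
Hence $e_i^+=e_i+t^2(q(u')-q(u))+O(t^3)$. Compare $\mathfrak h$-components with (2), noting that $A$ and $\Psi$ preserve $\mathfrak m$ and are the identity on $\mathfrak h$. ∎

Given $1\le p\le r-1$, choose $p$ vectors $b_l\in\mathfrak m$ such that:

- for each positive root $\alpha$, exactly one $b_l$ has $(b_l)_\alpha\neq0$;
- $\xi$ and the vectors $q(b_l)$ are linearly independent.

To do so, pick $p$ roots whose vectors $h_\alpha$, together with $\xi$, are independent. Take one nonzero vector in each of their planes. Then add small components in all the remaining planes to one of these vectors.

Let $\mathfrak n$ be the span of the $b_l$, and let $\mathfrak s$ be the span of the $q(b_l)$. These bases identify both spaces with $\mathbb R^p$. Let $\mathfrak a$ be a complement of $\mathfrak s$ in $\mathfrak h$ that contains $\xi$. Let $\Pi$ be the projection of $\mathfrak g$ onto $\mathfrak s$ along $\mathfrak f:=\mathfrak a\oplus\mathfrak m$. Since $J$ is skew and preserves each root plane,
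$$\langle\mathfrak n,J\mathfrak n\rangle=0 .\tag{7}$$
Also, for $u\in\mathfrak a\oplus\mathfrak n$, the vector $\Pi q(u)\in\mathbb R^p$ is the entrywise square of $u_{\mathfrak n}$.

### 5.2 Reduction to the Slow Errors

A *design* consists of a subspace $\mathfrak b\subseteq\mathfrak a\oplus\mathfrak n$ and of maps $\phi_i:\mathfrak s^{\mathcal N_i}\to\mathfrak b$ that are continuous and positively homogeneous of degree $1/2$.

We consider $z\in\mathfrak s^N$ modulo the diagonal, represented when convenient with $z_1=0$. Write
$$\phi_i(z):=\phi_i\big((z_j-z_i)_{j\in\mathcal N_i}\big),\qquad\mathcal R(z):=\big(\Pi q(\phi_i(z))\big)_{i\in\mathbb N_N},$$
where $\mathcal R(z)$ is also taken modulo the diagonal. We require:

- **(D1)** $\mathfrak b$ contains $\xi$, projects onto $\mathfrak a$, and contains a vector $b\in\mathfrak n$ with no zero coordinate.
- **(D2)** The $\mathfrak a$-component of $\phi_i(z)$ does not depend on $i$.
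- **(D3)** There are a positive definite sublinear function $\Lambda$ and constants $\eta,\epsilon_0>0$ such that $\Lambda(z+\epsilon\mathcal R(z))\le(1-\eta\epsilon)\Lambda(z)$ for all $z$ and $0<\epsilon<\epsilon_0$.

Let $\iota:\mathfrak a\to\mathfrak b$ be a linear right inverse of the projection, and put
$$Ke:=\kappa\big(\iota e_{\mathfrak a}+\langle b,e_{\mathfrak m}\rangle b\big).$$
We propose the distributed law
$$f_i:=\xi+K\sum_{j\in\mathcal N_i}\operatorname{Log}E_{ij}+\delta\,\phi_i\big((\Pi\operatorname{Log}E_{ij})_{j\in\mathcal N_i}\big).\tag{8}$$

**Proposition 4.** *If (D1)–(D3) hold, then there are $\kappa,\delta>0$ for which (8) synchronizes the network exponentially.*

*Proof.* For $x_i\in\mathfrak f$ with $x_1=0$, and for $\phi\in\mathfrak b^N$, consider the linear system
$$x_i^+=Ax_i+\Psi(u_i-u_1),\qquad u_i=K\sum_{j\in\mathcal N_i}(x_j-x_i)+\phi_i .$$
Write it as $x^+=\mathcal Ax+\mathcal B\phi$.

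On $\mathfrak f$, each matrix (4) is block triangular. Its diagonal blocks are $(1-\kappa\lambda)I$ on $\mathfrak a$ and $A-\kappa\lambda\Psi bb^\top$ on $\mathfrak m$. Abbreviate $\alpha(\xi)$ to $\alpha$. The eigenvalues $\mathrm e^{\mp\jmath\alpha}$ of $A$ on $\mathfrak m$ are simple, so those of the second block are
$$\mathrm e^{\mp\jmath\alpha}\Big(1-\kappa\lambda\,\mathrm e^{\pm\jmath\alpha/2}\,\frac{\sin(\alpha/2)}{\alpha}\,|b_\alpha|^2+O(\kappa^2)\Big).$$
By (6) and (D1), $\mathcal A$ is Schur for small $\kappa>0$. Fix such a $\kappa$, and a norm in which $\|\mathcal A\|\le\vartheta<1$.

By (D2), $\phi_i(z)-\phi_1(z)\in\mathfrak n$. Put
$$\bar x_i(z):=J\big(\phi_i(z)-\phi_1(z)\big).$$
By (7), $K\bar x_i=0$. Since $\Psi=(I-A)J$ on $\mathfrak m$, it follows that $\bar x=\mathcal A\bar x+\mathcal B\phi(z)$.

Return to the nonlinear system. Write $e_i=\delta x_i+z_i$, with $x_i\in\mathfrak f$ and $z_i\in\mathfrak s$, and set
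$$\tilde x:=x-\bar x(z),\qquad\rho^2:=\|x\|^2+\|z\|.$$
We work in the region $\rho\le\delta^2\le1$. Implied constants are independent of $\delta$, and $o(1)$ tends to zero with $\delta$, uniformly in this region.

Here $\|e\|=O(\delta\rho)$, so the error in (3) is $O(\delta^2\rho^2)$. Homogeneity and uniform continuity of $\phi_i$ on compact sets give
$$u_i=\delta\Big(K\sum_{j\in\mathcal N_i}(\tilde x_j-\tilde x_i)+\phi_i(z)+o(1)\rho\Big).$$
The $\mathfrak f$-component of (2) is therefore
$$x^+=\bar x(z)+\mathcal A\tilde x+o(1)\rho .$$
The $\mathfrak s$-component of the linear part of (2) is $z_i$, because $u_i\in\mathfrak f$. The terms of $Q$ that involve $z$, and the cubic remainder, are $O(\delta\rho^3)=O(\delta^3\rho^2)$. So Lemma 3 gives
$$z^+=z+\delta^2\big(\mathcal R(z)+O(\|\tilde x\|\rho)+o(1)\rho^2\big).$$
In particular, $\|z^+-z\|=O(\delta^2\rho^2)$. Hence $\bar x(z^+)-\bar x(z)=o(1)\rho$, and
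$$\tilde x^+=\mathcal A\tilde x+o(1)\rho .$$

For $M\ge1$, let $V:=\max\{\Lambda(z),M\|\tilde x\|^2\}$. Then $\rho^2\le CV$, with $C$ independent of $M$ and $\delta$. By (D3) and sublinearity,
$$\Lambda(z^+)\le\Big(1-\delta^2\big(\eta-O(M^{-1/2})-o(1)\big)\Big)V,\qquad M\|\tilde x^+\|^2\le\big(\vartheta+o(1)\sqrt M\big)^2V .$$
Choose $M$ large and then $\delta$ small. We obtain $V^+\le(1-\eta\delta^2/2)V$ on the neighbourhood $\{V\le\delta^4/C\}$ of the origin, which is therefore invariant. Since $e$ and $u$ are $O(\sqrt V)$, the laws synchronize the network exponentially. ∎

It remains to construct a design with $\dim\mathfrak b=m$.

### 5.3 Two Agents

Take $p=c+1$ and label the vectors $b_0,\dots,b_c$. Then $\dim\mathfrak a=m-1$. Choose a basis $\xi,t_1,\dots,t_{m-2}$ of $\mathfrak a$. Since $2c\le r-2$, we have $c\le m-2$. Put $b:=b_0+\dots+b_c$ and
$$\mathfrak b:=\operatorname{span}\{\xi,\ b,\ t_1+b_1,\dots,t_c+b_c,\ t_{c+1},\dots,t_{m-2}\}.$$
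This space has dimension $m$ and satisfies (D1).

The linear map
$$Wz:=z_0b+\sum_{l=1}^c(z_l-z_0)(t_l+b_l)$$
sends $z\in\mathbb R^{c+1}$ to a vector in $\mathfrak b$ whose $\mathfrak n$-component is $z$. Both agents know the difference $z\in\mathfrak s$ between the slow errors of agent 2 and agent 1. Define $\phi_i(0)=0$ and
$$\phi_1:=-\|z\|^{-1/2}Wz-\|z\|^{1/2}b,\qquad\phi_2:=-\|z\|^{-1/2}Wz+\|z\|^{1/2}b .$$
Then (D2) holds. Subtracting entrywise squares gives $\mathcal R(z)=-4z$, so (D3) holds with $\Lambda(z)=\|z\|$.

### 5.4 Three or More Agents

Each agent will be unable to steer $c$ of the slow coordinates, and will act as the leader for them. These sets of coordinates will be disjoint.

Take $p=r-1$, so that $\mathfrak a=\mathbb R\xi$. Since $p\ge Nc+1$, we may label the coordinates of $\mathbb R^p$ by $0$, by the pairs $(j,l)\in\mathbb N_N\times\mathbb N_c$, and by spare labels, if any remain. Let
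$$\mathfrak v:=\Big\{x\in\mathfrak n:\ \sum_{j=1}^Nx_{(j,l)}=(N-2)x_0\ \text{ for all }l\in\mathbb N_c\Big\},\qquad\mathfrak b:=\mathbb R\xi\oplus\mathfrak v .$$
Then $\dim\mathfrak b=r-c$. Let $S_i$ change the signs of the coordinates $(i,1),\dots,(i,c)$. Since $S_i\mathbf 1\in\mathfrak v$, condition (D1) holds with $b=S_1\mathbf 1$.

On $Y:=\{y\in\mathbb R^p:y_0=0\}$, define the functionals
$$\psi_{il}(y):=\sum_{j\neq i}y_{(j,l)}-y_{(i,l)} .$$
The matrix $\mathbf 1\mathbf 1^\top-2I_N$ is invertible for $N\ge3$. So the $\psi_{il}$, together with the spare coordinates, form a coordinate system on $Y$. Let $P_i$ be the projection that sets $\psi_{i1},\dots,\psi_{ic}$ to zero and keeps the other coordinates. Then
$$S_i(\mathbf 1+y)\in\mathfrak v\quad\text{whenever } y\in P_iY .$$

Write $z_i=\theta_i\mathbf 1+y_i$, with $\theta_i\in\mathbb R$ and $y_i\in Y$. For a constant $\nu>0$, define
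$$w_i:=P_i\sum_{j\in\mathcal N_i}(y_j-y_i),\qquad a_i^0:=\sum_{j\in\mathcal N_i}\max\{\theta_j-\theta_i,0\},\qquad a_i:=a_i^0+\frac{\|w_i\|}{\nu},$$
and
$$\phi_i:=\sqrt{a_i}\;S_i\Big(\mathbf 1+\frac{w_i}{2a_i}\Big)\in\mathfrak v,$$
with $\phi_i:=0$ if $a_i=0$. Since $\|w_i\|\le\nu a_i$, this map is continuous. It is homogeneous of degree $1/2$, and (D2) is immediate. Squaring entrywise gives
$$\Pi q(\phi_i)=a_i\mathbf 1+w_i+w_i',\qquad w_i'\in Y,\quad\|w_i'\|\le\tfrac\nu4\|w_i\|.\tag{9}$$

We verify (D3), beginning with the $Y$-component. In the coordinates above, the linear system $\dot y_i=w_i$ splits into scalar consensus systems. Each has Laplacian $L$, or $L$ with one row replaced by zero. All of these are Laplacians of connected graphs, because $\mathcal G$ is strongly connected. The system is therefore Hurwitz modulo the diagonal.

A quadratic Lyapunov function gives a norm $\|\cdot\|_*$ on this quotient, and a constant $\eta_0>0$, such that $\|y+\epsilon w\|_*\le(1-3\eta_0\epsilon)\|y\|_*$ for small $\epsilon$. By (9), we may fix $\nu$ so small that
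$$\|y+\epsilon(w+w')\|_*\le(1-2\eta_0\epsilon)\|y\|_* .$$

For the $\theta$-component, let
$$\Theta(\theta):=\max_i\theta_i-\frac1N\sum_i\theta_i .$$
This function is sublinear and positive definite modulo the diagonal. For $\epsilon\le1/N$, adding $\epsilon a^0$ to $\theta$ does not increase its maximum. Following a simple directed path from a minimizing agent to a maximizing agent shows that
$$\sum_ia_i^0\ge\max_i\theta_i-\min_i\theta_i\ge\Theta(\theta).$$
Hence, for some constant $C>0$,
$$\Theta(\theta+\epsilon a)\le(1-\epsilon/N)\Theta(\theta)+\epsilon C\|y\|_* .$$
Thus (D3) holds with $\Lambda:=\|y\|_*+(\eta_0/C)\Theta(\theta)$ and $\eta:=\min\{\eta_0,1/N\}$.

## 6 General Lie Groups and Proofs of the Main Results

*Proof of Theorem 2.* Put $A_0:=-\operatorname{ad}_\xi$.

**Sufficiency.** Fix a basis of $\mathfrak g$, and let the columns of $B$ span $\mathfrak b$. We use the coupling gain of Tuna [14]. If $(A_0,B)$ is stabilizable, then there is a $P\succ0$ with
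$$A_0^\top P+PA_0-PBB^\top P+I=0 .$$
Choose $\kappa$ such that $2\kappa\operatorname{Re}\lambda\ge1$ for all $\lambda\in\sigma(L)\setminus\{0\}$. Then $P$ is a Lyapunov matrix for each $A_0-\kappa\lambda BB^\top P$. For the analytic laws
$$f_i:=s\Big(\xi+\kappa BB^\top P\sum_{j\in\mathcal N_i}\operatorname{Log}E_{ij}\Big),$$
the matrices (4) equal $I+s(A_0-\kappa\lambda BB^\top P)+O(s^2)$. They are Schur for small $s>0$, which gives exponential synchronization.

**Necessity.** Suppose that differentiable laws synchronize at rate $\eta$, and that $(A_0,\mathfrak b)$ is not stabilizable for $\xi=f_1(I)$. By the Hautus test, there is a complex functional $\psi\ne0$ with $\psi A_0=\mu\psi$, $\operatorname{Re}\mu\ge0$ and $\psi(\mathfrak b)=0$. By (2), $e\mapsto\psi(e_2)$ is a left eigenvector of the closed-loop Jacobian, with eigenvalue $\mathrm e^\mu$.

Choose $\vartheta\in(\mathrm e^{-\eta},1)$ that is not the modulus of an eigenvalue. Split $e=e'+e''$ along the spectral subspaces outside and inside the circle of radius $\vartheta$. The first subspace is nonzero. In adapted norms and near the origin, the cone $\|e'\|\ge\|e''\|$ is forward invariant, and $\|e'^+\|\ge\vartheta\|e'\|$ on it. By stability, a small nonzero trajectory in the cone stays near the origin. It decays no faster than $\vartheta^k$, which is a contradiction.

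**Compact semisimple groups.** The image of $\operatorname{ad}_\xi$ has codimension at least $r$, so the Hautus test at $0$ gives $m\ge r$. Proposition 1 gives $m\ge2$.

Conversely, take $\xi\in\mathfrak h$ with distinct positive values on the positive roots. Extend it to a basis $\xi,t_2,\dots,t_r$ of $\mathfrak h$, and take $b\in\mathfrak m$ with all $b_\alpha\ne0$. Let
$$\mathfrak b:=\operatorname{span}\{\xi,\ t_2+b,\ t_3,\dots,t_r\}$$
if $r\ge2$, and $\mathfrak b:=\operatorname{span}\{\xi,b\}$ if $r=1$. The Hautus test holds at $0$ because $\mathfrak b$ projects onto $\mathfrak h$. It holds at the simple eigenvalues $\pm\jmath\alpha(\xi)$ because $b_\alpha\neq0$. ∎

*Proof of Theorem 1.* If $\mathcal G$ is not strongly connected, then Propositions 1 and 2 give the lower bound, and Theorem 2 attains it.

If $\mathcal G$ is strongly connected, then Corollary 1 gives the lower bound. For $r\le N+1$, this bound equals $\max\{2,r\}$, and Theorem 2 attains it. For $r\ge N+2$, it is attained by Proposition 4 with the design of Section 5.3 or 5.4. ∎

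## 7 Examples

### 7.1 Input Counts

The table compares full actuation with $m^\star$. The three middle columns are for strongly connected graphs.

| Group | Full actuation | $N=2$ | $N=3$ | $N=5$ | Connected, not strongly connected |
|---|---|---|---|---|---|
| $\mathsf{SU}(2)$, $\mathsf{SO}(3)$ | 3 | 2 | 2 | 2 | 2 |
| $\mathsf{SU}(3)$ | 8 | 2 | 2 | 2 | 2 |
| $\mathsf{SU}(4)$ | 15 | 3 | 3 | 3 | 3 |
| $\mathsf{SU}(5)$ | 24 | 3 | 4 | 4 | 4 |
| $\mathsf{SU}(8)$ | 63 | 5 | 6 | 6 | 7 |
| $\mathsf{SU}(16)$ | 255 | 9 | 11 | 13 | 15 |

Bracket generation therefore cannot replace full actuation under Assumption 1. On $\mathsf{SU}(4)$, two inputs can generate the Lie algebra, but they cannot synchronize even two agents. This is the borderline case $Nm=(N-1)r+1$, which needs Steps 3–5 of the proof of Proposition 3.

### 7.2 Two Agents on $\mathsf{SU}(5)$

Let $C_{kl}$, $k<l$, have entry $1$ in position $(k,l)$, entry $-1$ in position $(l,k)$, and zeros elsewhere. Take
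$$\xi=\tfrac{\jmath}{4}\operatorname{diag}(-5,-4,-1,4,6),\qquad t_1=\jmath\operatorname{diag}(0,0,0,1,-1),$$
$$b_0=C_{12},\qquad b_1=\sum_{(k,l)\ne(1,2)}C_{kl}.$$
The positive root values of $\xi$ are distinct and at most $11/4$, so (6) holds.

The last three diagonal entries of $q(b_0)$ vanish. Those of $q(b_1)$ are a nonzero multiple of $(101/420,\,-23/360,\,321/385)$. The functional $(10,1,1)$ on these entries annihilates $\xi$ and $t_1$, but not $q(b_1)$. Hence $\xi,t_1,q(b_0),q(b_1)$ form a basis of $\mathfrak h$.

By Section 5.3, the three inputs
$$\xi,\qquad \sum_{k<l}C_{kl},\qquad t_1-C_{12}$$
synchronize two agents that measure each other. By Theorem 1, no three inputs suffice if one of the two measurements is removed, or if a third agent joins the network.

## 8 Future Research

Theorem 1 gives the minimum over all input spaces. It remains to decide which individual spaces of dimension less than $r$ admit continuous synchronizing laws, and what changes if all agents must run the same law. The minimum for continuous laws is also open on noncompact groups, where Theorem 2 treats only smooth exponential synchronization. Finally, time-varying feedback avoids the classical obstructions for driftless systems [11]. It would be useful to know how the number of inputs trades off against the period of a shared clock.

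## Appendix

*Proof of Lemma 2.* We know that $I$ is an isolated zero of $D$ of odd degree. We deform $D$, without creating zeros, into an invertible matrix multiple of $F$.

Let $\mathfrak z$ be the Lie algebra of $\mathsf Z(\xi)$, and let $\mathfrak p:=\mathfrak z^\perp$. The map $(v,\zeta)\mapsto\operatorname{Ad}_{\exp v}\zeta$ is a local diffeomorphism from $\mathfrak p\times\mathfrak z$ to $\mathfrak g$ at $(0,\xi)$. All the $\omega_i$ equal $\xi$ at $E=I$. So, for $E$ near $I$, we may write
$$\omega_1=\operatorname{Ad}_g\zeta_1,\qquad\omega_i=\operatorname{Ad}_g\operatorname{Ad}_{\exp v_i}\zeta_i\quad(i\ge2).$$
Here $g\in\mathsf G$, $v_i\in\mathfrak p$ and $\zeta_i\in\mathfrak z$ depend continuously on $E$, and equal $I$, $0$ and $\xi$ at $E=I$. For $0\le s\le1$, define
$$D_i^s:=\operatorname{Ad}_g\operatorname{Log}\Big(\exp(-\zeta_1)\exp(v_i)\exp(\zeta_i)\exp\big(-(1+s)v_i\big)\Big).$$
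Then $D^0=D$.

If $D_i^s=0$, then
$$\exp\big(\operatorname{Ad}_{\exp(-\zeta_1)}v_i\big)\cdot\exp(-\zeta_1)\exp(\zeta_i)=\exp\big((1+s)v_i\big).$$
The group $\mathsf Z(\xi)$ preserves $\mathfrak p$, and the map $(v,z)\mapsto\exp(v)z$ is injective near $(0,I)$ in $\mathfrak p\times\mathsf Z(\xi)$. Therefore $\operatorname{Ad}_{\exp(-\zeta_1)}v_i=(1+s)v_i$. The adjoint action preserves norms, so $sv_i=0$, and hence $D_i^0=0$. The homotopy thus has no zeros near $I$ other than $I$, and $D^1$ has odd degree.

Finally, $\operatorname{Ad}_g^{-1}D_i^1$ and $\operatorname{Ad}_g^{-1}F_i$ are smooth functions of $(v_i,\zeta_i,\zeta_1)$. Both vanish when $v_i=0$ and $\zeta_i=\zeta_1$. At $(0,\xi,\xi)$, their derivatives with respect to $(v_i,\zeta_i)$ are, respectively,
$$(v,\zeta)\mapsto(A-2I)v+\zeta,\qquad(v,\zeta)\mapsto[v,\xi]+\zeta .$$
Both derivatives are invertible, because $A$ is orthogonal and $\operatorname{ad}_\xi$ is invertible on $\mathfrak p$. By Hadamard's lemma, each of $D_i^1$ and $F_i$ is a continuous invertible matrix function times $(v_i,\zeta_i-\zeta_1)$. So $F$ and $D^1$ have the same zeros near $I$ and the same degree modulo 2. ∎
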